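# A short proof of the supremum theorem in semidefinite quadratic fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini, Carosi and Martein described the supremum, over a closed unbounded set, of a quadratic function with semidefinite quadratic part divided by a positive affine function. We derive their result from Weierstrass's theorem by one change of variables, which treats both signs of the quadratic form together. Their finiteness assertions and their formula for the supremum require that the denominator of that formula does not vanish. We assume this for those assertions only, and show that the printed statements fail without it. We also give a short proof of their pseudoconcavity criterion and recover their result on products of affine functions.

*Keywords:* Fractional Programming, Recession Directions, Generalized Convexity

*Mathematics Subject Classification.* Primary 90C32; Secondary 90C26.

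## 1 Introduction

A ratio of a quadratic and an affine function, maximized over a closed unbounded set, may have a maximum, a finite unattained supremum, or an infinite supremum. For a semidefinite quadratic form, Cambini, Carosi and Martein [2, Theorems 3.2–3.4] give conditions for these outcomes and a formula for the unattained supremum. We take these three statements together as the main theorem of [2]. Later existence results, of Frank–Wolfe and Eaves type, were obtained under further assumptions on the feasible set by Lara [6] and Nghi [7]. We know of no other proof of the theorem for arbitrary closed sets.

The proof in [2] sorts divergent sequences into three classes and computes the limit of the objective separately for each. It then passes a maximizing sequence through up to three successive extractions to decide its class. We instead choose coordinates in which the objective extends continuously to the closure of the feasible set. Finiteness, the attainment conditions and the formula all follow because this extension has a maximum. The three classes and the maximizing sequence are no longer needed.

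The ingredients are not new. The square-root scaling and the identity (3.5) below come from the proof of [2, Lemma 3.2], where they are used along one class of sequences. Homogenizing a ratio goes back to Charnes and Cooper [5], and Beck and Teboulle [1] use it to prove attainment. Adjoining directions as points at infinity is the cosmic closure of Rockafellar and Wets [8, Chapter 3]. Our contribution is to use the scaling of [2] as an additional coordinate in such a closure.

One correction is necessary. The report assumes that the denominator $b^Tx+b_0$ is at least some $\delta>0$ on the feasible set. The opening of its Section 4 shows that this is meant to give $b^Td>0$ for every recession direction $d$. It does not, and Theorems 3.2 and 3.4 iv) of [2] are false as printed (Example 3.1). We require $b^Td\ne0$ only where the formula divides by it, which is weaker than the intended hypothesis. The other assertions are proved with no added hypothesis, and $\delta$ is never needed. Numbering and corrections refer to the report [2]; of the published version [3] we have seen only the abstract.

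The main proof is in Section 3, which is self-contained. Sections 2 and 4 treat the other theorems of [2]. Throughout,

$$f(x)=\frac{x^TQx+a^Tx+a_0}{\ell(x)},\qquad \ell(x)=b^Tx+b_0,$$

where $Q$ is a symmetric $n\times n$ matrix, $a,b\in\mathbb R^n$ and $a_0,b_0\in\mathbb R$.

## 2 Pseudoconcavity of the ratio

Let $S=\{x:\ell(x)>0\}$ and let $H(x)$ be the Hessian of $f$. Recall that $f$ is pseudoconcave on $S$ if, for $x,y\in S$, the inequality $\nabla f(x)^T(y-x)\le0$ implies $f(y)\le f(x)$. This property can be checked line by line, in any affine parameter.

The following criterion is [2, Theorem 2.1]; see [4] for a characterization in terms of the coefficients. Using the denominator as the parameter removes the discriminant computations of the original proof.

**Theorem 2.1** *The function $f$ is pseudoconcave on $S$ if and only if there are no $x\in S$ and $u\in\mathbb R^n$ with $u^TQu>0$ and $u^TH(x)u>0$. It is pseudoconvex on $S$ if and only if there are none for which both quantities are negative.*

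**Proof.** Fix $x\in S$ and $u$, and let $\varphi$ be the restriction of $f$ to $S\cap(x+\mathbb Ru)$. We show that $\varphi$ fails to be pseudoconcave exactly when both quantities are positive.

If $b^Tu=0$, then $\varphi$ is a polynomial on $\mathbb R$ with constant second derivative $u^TH(x)u=2u^TQu/\ell(x)$. It has a strict minimum if this number is positive, and is concave otherwise.

If $b^Tu\ne0$, take $s=\ell\in(0,\infty)$ as the parameter. Then

$$\varphi(s)=As+B+\frac Cs,\qquad u^TQu=(b^Tu)^2A,\qquad u^TH(x)u=\frac{2(b^Tu)^2}{\ell(x)^3}\,C.$$

If $C\le0$, then $\varphi$ is concave. If $C>0\ge A$, then $\varphi'<0$ everywhere. In both cases $\varphi$ is pseudoconcave. If $A,C>0$, it has a strict minimum at $\sqrt{C/A}$, so it is not.

The second assertion is the first applied to $-f$. ■

## 3 The supremum for a semidefinite quadratic form

From now on $X\subset\mathbb R^n$ is closed and unbounded, and $\ell>0$ on $X$. We study

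$$\sup_{x\in X}f(x).\tag{3.1}$$

**Definition 3.1** *A sequence $\{x_k\}\subset X$ escapes in direction $d$ if $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$. The set of these recession directions is denoted by $O^+X$.*

Let $x^\perp$ be the orthogonal projection of $x$ onto $(\ker Q)^\perp$. The following sets were introduced in [2].

**Definition 3.2** *For $d\in O^+X$, consider the sequences $\{x_k^\perp/\sqrt{\|x_k\|}\}$, where $\{x_k\}$ escapes in direction $d$. Then $W_d$ is the set of limits of the convergent ones, and $W_d^*$ is the set of the unbounded ones.*

Since $x_k^\perp/\sqrt{\|x_k\|}=\sqrt{\|x_k\|}\,(x_k/\|x_k\|)^\perp$, every $d\in O^+X$ satisfies

$$d\notin\ker Q\ \Longrightarrow\ W_d=\emptyset\ \text{ and }\ W_d^*\ne\emptyset.\tag{3.2}$$

The formula of [2] involves the quotients

$$\rho(d,w)=\frac{w^TQw+a^Td}{b^Td},\qquad d\in O^+X,\ w\in W_d.$$

Positivity of $\ell$ gives $b^Td\ge0$ on $O^+X$. Hence these quotients are all defined exactly when

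$$b^Td>0\quad\text{for every }d\in O^+X\text{ with }W_d\ne\emptyset.\tag{3.3}$$

We first describe the change of variables.

**Lemma 3.1** *Let $g:X\to\mathbb R^m$ be continuous, put*

$$\Phi(x)=\left(\frac1{1+\|x\|},\ \frac x{1+\|x\|},\ g(x)\right),$$

*and let $K$ be the closure of $\Phi(X)$. Then $K$ consists of $\Phi(X)$ and the points $(0,d,w)$ such that $g(x_k)\to w$ along some sequence escaping in direction $d$.*

**Proof.** Let $\Phi(x_k)\to(t,d,w)$. If $t>0$, then $x_k\to d/t\in X$, and the limit is $\Phi(d/t)$. The remaining case is covered, in both directions, by noting that the first two coordinates of $\Phi(x_k)$ tend to $(0,d)$ exactly when $\{x_k\}$ escapes in direction $d$. ■

We can now prove the main result.

**Theorem 3.1** *Consider Problem (3.1) with $Q$ semidefinite.*

*i) If $Q$ is positive semidefinite and some $W_d^*$ is nonempty, then $\sup_Xf=+\infty$.*

*ii) Suppose that $Q$ is negative semidefinite or that every $W_d^*$ is empty. If (3.3) holds, then $\sup_Xf$ is finite and is the largest element of*

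$$f(X)\ \cup\ \{\rho(d,w):d\in O^+X,\ w\in W_d\}.\tag{3.4}$$

**Proof.** Take $g(x)=x^\perp/\sqrt{1+\|x\|}$ in Lemma 3.1. The points of $K$ outside $\Phi(X)$ are then the $(0,d,w)$ with $w\in W_d$. Moreover, $K$ is unbounded exactly when some $W_d^*$ is nonempty, because a sequence with $\|g(x_k)\|\to\infty$ diverges in norm and so has an escaping subsequence.

Dividing the numerator and denominator of $f$ by $1+\|x\|$ gives $f=F\circ\Phi$, where

$$F(t,d,w)=\frac{w^TQw+a^Td+a_0t}{b^Td+b_0t}.\tag{3.5}$$

On $K$ the coordinates $t$ and $d$ are bounded, and $w$ lies in $(\ker Q)^\perp$, where $Q$ is definite. Thus the denominator is bounded, and the numerator is a definite form in $w$ plus a bounded term. On the part of $K$ where the denominator is positive, which contains $\Phi(X)$, we therefore have

$$F\to\pm\infty\quad\text{as }\|w\|\to\infty,\quad\text{with the sign of }Q.\tag{3.6}$$

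i) Here $w$ is unbounded on $\Phi(X)$, so (3.6) gives $\sup_Xf=+\infty$.

ii) By (3.3) the denominator is positive on all of $K$, so $F$ is continuous there and $\sup_KF=\sup_Xf$ by density. The set $K$ is closed, and either it is bounded or, by (3.6), $F\to-\infty$ at infinity on it. By Weierstrass's theorem $F$ has a maximum on $K$. Finally, $F(K)$ is the set (3.4). ■

The next corollary lists every assertion of [2, Theorems 3.2–3.4]. Part i) is Theorem 3.3 i)–iii) there, and part ii) is Theorem 3.4 i)–iii). Part iii) comprises Theorems 3.2, 3.3 iv) and 3.4 iv), corrected by (3.3) and with the suprema in the formula sharpened to a maximum.

**Corollary 3.1** *Consider Problem (3.1).*

*i) Let $Q$ be negative semidefinite. If $W_d=\emptyset$ for all $d\in O^+X\cap\ker Q$, then $f$ has a maximum on $X$. This applies when $O^+X\cap\ker Q=\emptyset$, and so when $Q$ is negative definite.*

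*ii) Let $Q$ be positive semidefinite. If some $W_d^*$ is nonempty, then $\sup_Xf=+\infty$. This applies when $O^+X\not\subset\ker Q$, and so when $Q$ is positive definite.*

*iii) Assume (3.3), and let $Q$ be negative semidefinite, or positive semidefinite with every $W_d^*$ empty. Then $\sup_Xf$ is finite. If it is not attained, then*

$$\sup_Xf=\max_{d\in O^+X\cap\ker Q,\ w\in W_d}\frac{w^TQw+a^Td}{b^Td}.$$

**Proof.** In i), every $W_d$ is empty by (3.2), so (3.3) holds vacuously and (3.4) reduces to $f(X)$. Parts ii) and iii) are the two parts of Theorem 3.1, read with (3.2). ■

The first example below shows that (3.3) cannot be dropped. The second shows the set $K$ in a concrete case.

**Example 3.1** *Let $f(x,y)=\dfrac{y\pm x^2}{x+1}$ on $X=[0,1]\times[0,\infty)$. The denominator is at least $1$, and the only recession direction is $d=(0,1)\in\ker Q$. Since $(x,y)^\perp=(x,0)$ is bounded on $X$, we have $W_d=\{0\}$ and $W_d^*=\emptyset$. Yet $f(0,y)=y$ is unbounded above. The minus sign contradicts [2, Theorem 3.2] as printed, and the plus sign contradicts [2, Theorem 3.4 iv)]. Here $b^Td=0$, so the formula of [2, Theorem 3.3 iv)] is undefined.*

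**Example 3.2** *Take $f(x,y)=\dfrac{-x^2+y+1}{y+6}$ on the parabola $y=2x^2$, as in [2, Example 3.3]. The set $K$ is the image of the parabola together with two endpoints, given by $t=0$, $d=(0,1)$ and $w=(\pm1/\sqrt2,0)$. At the endpoints $F=1/2$, while on the parabola $f=(x^2+1)/(2x^2+6)<1/2$. The unattained supremum of $f$ is the value of $F$ at the endpoints.*

## 4 The supremum when the numerator is a product of affine functions

Lemma 3.1 also yields the remaining theorems of [2]. Here $Q$ may be any symmetric matrix, and (3.3) is not assumed. For $d\in O^+X$, let $\Lambda_d$ be the set of finite limits of $f$ along sequences escaping in direction $d$. Part i) below is the computation of [2, Lemmas 3.1 and 4.1], repeated for completeness.

**Theorem 4.1** *Consider Problem (3.1).*

*i) If $d^TQd\ne0$, then $f\to\pm\infty$, with the sign of $d^TQd$, along every sequence escaping in direction $d$.*

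*ii) $\sup_Xf=+\infty$ if and only if $f\to+\infty$ along some escaping sequence.*

*iii) If $\sup_Xf$ is finite, it is the largest element of the union of $f(X)$ and the sets $\Lambda_d$ with $d^TQd=0$.*

**Proof.** i) After division by $\|x_k\|^2$, the numerator of $f(x_k)$ tends to $d^TQd$ and the denominator tends to $0$ through positive values.

ii) The function $f$ is bounded on bounded subsets of $X$. So a sequence with $f(x_k)\to+\infty$ diverges in norm and has an escaping subsequence. The converse is immediate.

iii) Take $g=f$ in Lemma 3.1. On the closed set $K$ the last coordinate has supremum $\sup_Xf<\infty$ and the other coordinates are bounded, so this supremum is attained. The values of the last coordinate form $f(X)\cup\bigcup_d\Lambda_d$. By i), $\Lambda_d$ is empty unless $d^TQd=0$. ■

In particular, a finite supremum forces $d^TQd\le0$ on $O^+X$, and $d^TQd<0$ on $O^+X$ forces a maximum. This is [2, Theorem 3.1].

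Now let the numerator be $(p^Tx+p_0)(c^Tx+c_0)$. Then $d^TQd=(p^Td)(c^Td)$, and the preceding statement becomes [2, Theorem 4.1].

For $p,b,c\ne0$, the sets $\Delta_d$ and $\Delta_d^*$ of [2] consist, respectively, of the finite limits of $f(x_k)/\kappa$ and of the unbounded, eventually positive sequences of this form. Here $\{x_k\}$ escapes in direction $d$ and $\kappa=\|p\|^2\|c\|^2/\|b\|^2$. Thus $\Lambda_d=\kappa\Delta_d$, and $\Delta_d^*\neq\emptyset$ exactly when $f\to+\infty$ along some sequence escaping in direction $d$. With this translation, Theorem 4.1 gives all three parts of [2, Theorem 4.2].
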